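\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[shortlabels]{enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{corollary}[equation]{Corollary}
\newtheorem{lemma}[equation]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[equation]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cZ}{\mathcal{Z}}

\title{Differentially Private Classification\\ Near the Separability Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the logistic model with $n$ samples, $d$ Gaussian features, and $d/n\to\delta$, the data become linearly separable when $\delta$ crosses a threshold $\delta_c$. We determine, up to one logarithmic factor, the privacy budget needed to find a nearly separating hyperplane at $\delta=\delta_c+\eta$. Training error $\alpha\le\eta^2$ costs $\eta^{-2/3}\log(1/\alpha)$. The lower bound applies to every zero-concentrated differentially private algorithm, and the upper bound is attained with pure differential privacy.

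Dwork, Tankala, and Zhang computed the error of objective perturbation and output perturbation in this regime. We show that both need a budget of order at least $\eta^{-1}\log(1/\alpha)$, however they are tuned. At the threshold itself, their training error with budget $\rho$ is $\Omega(1/\rho)$, while the optimum is $\rho^{-3/2}$ up to logarithmic factors.

All of these results rest on a rigidity theorem: near the threshold, every nearly separating hyperplane is within angle $O(\eta^{1/3})$ of a single direction.
\end{abstract}

\section{Introduction}

When the dimension $d$ is proportional to the sample size $n$, logistic regression has a phase transition. There is a constant $\delta_c$, depending on the signal strength, such that a hyperplane separates the two classes if $d/n\to\delta>\delta_c$, and no hyperplane does if $\delta<\delta_c$. For random labels this is Cover's theorem, with $\delta_c=1/2$ \cite{Cov65}. The general threshold is due to Cand\`es and Sur \cite{CS20}, and it marks the point at which the maximum likelihood estimator ceases to exist.

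Dwork, Tankala, and Zhang \cite{DTZ24} cite this transition as a motivation for studying differential privacy in the proportional regime. They compute the limiting error of objective perturbation and output perturbation \cite{CMS11}. For robust linear regression, they find that objective perturbation has a spike in \emph{training} error where interpolation first becomes possible. Their work suggests a question about all private algorithms: how well can the training data be fit near the separability threshold, and how far are these two algorithms from the answer?

Standard tools do not detect the threshold. For example, the usual analysis of the exponential mechanism with budget $\rho$ bounds the excess training error by roughly $d/(\rho n)$, which is about $1/\rho$ on both sides of $\delta_c$. Comparing a training point with a fresh point gives a lower bound of $e^{-O(\rho)}$, also on both sides. We show that the error near the threshold is governed by the product $\rho(\delta-\delta_c)^{2/3}$.

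\subsection{Results Overview}

The \emph{training error} of a hyperplane is the fraction of samples that it misclassifies. We study its expectation as $n\to\infty$ with $\delta$ and the privacy budget fixed. The positive constants $c,C,\eta_0$ depend only on the signal strength.

\subsubsection{The Optimal Privacy Budget}

Let $\rho^\star(\eta,\alpha)$ be the infimum of those $\rho$ for which some algorithm satisfying $\rho$-zero-concentrated differential privacy (zCDP) has limiting training error at most $\alpha$ at $\delta=\delta_c+\eta$.

\begin{theorem}[Consequence of Theorems \ref{thm:lower} and \ref{thm:upper}]\label{thm:main}
Let $0<\eta\le\eta_0$ and $0<\alpha\le\eta^2$, and set $b=\eta^{-2/3}\log(1/\alpha)$. Then
\[
c\,b\;\le\;\rho^\star(\eta,\alpha)\;\le\;C\,b\log b .
\]
The upper bound is attained by a $(\rho,0)$-differentially private algorithm.
\end{theorem}

The same two theorems give the optimal error at the threshold.

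\begin{corollary}\label{cor:critical}
For $\delta=\delta_c$ and $\rho\ge C$, the optimal limiting training error under $\rho$-zCDP, or under $(\rho,0)$-differential privacy, lies between $c\rho^{-3/2}\sqrt{\log\rho}$ and $C\rho^{-3/2}\log^3\rho$.
\end{corollary}

\subsubsection{Objective Perturbation and Output Perturbation}

\begin{theorem}[Informal Version of Theorem \ref{thm:perturb}]\label{thm:informal}
With any regularization strength and any smooth, convex, nonincreasing, Lipschitz loss, objective perturbation and output perturbation need $\rho\ge c\,\eta^{-1}\log(1/\alpha)$ in the setting of Theorem~\ref{thm:main}. At $\delta=\delta_c$ and for $\rho\ge C$, their training error is at least $c/\rho$.
\end{theorem}

Thus, the logistic regression algorithms of \cite{DTZ24} based on objective and output perturbation can be improved by a polynomial factor, and the exponents $2/3$ and $3/2$ are the limit of any improvement.

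Our results have three limitations. We do not close the logarithmic gaps. We do not know how to implement our algorithm in polynomial time. Finally, our utility bounds assume Gaussian features, although privacy holds for arbitrary inputs.

\subsection{Technical Overview}

We first construct a reference hyperplane $\beta^\circ$ by approximate message passing (AMP). Almost $d$ of its margins are nearly zero, and these samples carry nonnegative dual weights. A nearly separating hyperplane must have average weighted margin about $\eta$ or less. On the other hand, rotating away from $\beta^\circ$ by an angle $x$ forces roughly an $x$ fraction of samples, of weight about $x$, to have margin about $x$. Hence $x^3=O(\eta)$. We prove this by applying Gordon's inequality conditionally on the AMP iterates.

The lower bound follows quickly. A fresh sample that $\beta^\circ$ misclassifies by a margin $t$ is classified correctly by a given nearby hyperplane with probability $\exp(-\Omega(t^2\eta^{-2/3}))$. A private algorithm can make this event likely only if $t^2=O(\rho\eta^{2/3})$.

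For the upper bound, we use an exponential mechanism that \emph{rewards} margins that are barely positive, for at most $(1-c\eta^{1/3})d$ samples. Rigidity shows that its output lies near a face of the cone of separating hyperplanes that has dimension $\Omega(\eta^{1/3}d)$, and that there is room to move within this face. Such a move corrects a violation of size $t$ at a cost of $O(t^2\eta^{-2/3}\log\rho)$ in log-density. The mechanism penalizes a violation by $\rho/2$, so it corrects all but the largest ones.

\subsection{Related Work}

The closest work is \cite{DTZ24}. Later work in the proportional regime includes optimal rates for private linear regression as $\delta\to0$ \cite{BLSM25} and an AMP analysis of the private LASSO \cite{ST26}. These papers, and the lower bounds of \cite{CWZ23}, address estimation error. Algorithms for private linear feasibility and halfspace learning \cite{BMNS19,KMMST24,NUZ20} treat worst-case instances or large margins. The tension between privacy and fitting the training set is studied in \cite{Fel20}. We know of no earlier result that identifies the cost of privacy near the separability threshold.

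Several ingredients of our proofs come from other work. The exponential mechanism is due to \cite{MT07}, and comparing runs with and without one sample is the basis of tracing attacks \cite{BUV14}. Conditioning on AMP iterates originates in \cite{Bol14,BM11}, and Celentano \cite{Cel24} combined it with Gaussian comparison. Our decomposition of margins into a Gaussian vector and a bounded shift is a conditional form of the Wasserstein bound of \cite{MZ22}. The cubic term in Lemma~\ref{lem:pair} is the familiar singularity of the arc-cosine kernel \cite{CS09}. Moving in the kernel of the tight constraints is standard in discrepancy theory \cite{LM15}.

\section{Preliminaries}

An event holds \emph{a.a.s.} if its probability tends to $1$ as $n\to\infty$ and $d/n\to\delta$, with all other parameters fixed. The values of $c$ and $C$ may change from line to line. We write $x_\pm=\max(\pm x,0)$. For vectors of any length, we set
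\[
\ip{u}{u'}_d=\ip{u}{u'}/d,\qquad |u|=\|u\|/\sqrt d .
\]

\subsection{Differential Privacy}

Data sets are multisets, and they are adjacent if one is obtained from the other by adding a sample. An algorithm is $(\rho,0)$-differentially private if its output distributions on adjacent data sets have likelihood ratio at most $e^\rho$. It is $\rho$-zCDP \cite{BS16} if their R\'enyi divergence of every order $a>1$ is at most $a\rho$. The first condition implies the second. The second bounds the Kullback--Leibler divergence by $\rho$, so the two output distributions $P,Q$ satisfy
\begin{equation}\label{eq:kl}
P(E)\log\frac{1}{Q(E)}\le\rho+\log 2\qquad\text{for every event }E.
\end{equation}

\subsection{The Separability Threshold}

Fix $\kappa\ge0$ and $\beta^\star\in\R^d$ with $|\beta^\star|=\kappa$. The samples are independent, with $x_i\sim\mathcal N(0,I_d/d)$ and $y_i\sim\mathrm{Bernoulli}(1/(1+e^{-\ip{x_i}{\beta^\star}}))$. Let $S$ be the matrix with rows $s_i=(2y_i-1)x_i$. The \emph{margins} of $\beta$ are the entries of $S\beta$, and
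\[
\err(\beta)=\tfrac1n\,\#\{i:\ip{s_i}{\beta}\le0\}.
\]

Choose coordinates in which $\beta^\star$ lies on the first axis. Then $S=[\,v/\sqrt d\mid G\,]$, where $v$ and $G$ are independent, $G$ has i.i.d.\ $\mathcal N(0,1/d)$ entries, and the entries of $v$ are i.i.d.\ copies of a variable $V$ with density $2\varphi(x)/(1+e^{-\kappa x})$. Here $\varphi$ is the standard Gaussian density. If $\beta=(a\sqrt d,u)$, then $S\beta=av+Gu$. The density of $V$ lies between $e^{-\kappa|x|}\varphi(x)$ and $2\varphi(x)$. Therefore, for fixed $|\beta|=1$ and $t\ge0$,
\begin{equation}\label{eq:tails}
\Pr[\ip{s_i}{\beta}\le-t]\ge ce^{-Ct^2},\qquad \Pr[|\ip{s_i}{\beta}|\ge t]\le2e^{-t^2/2}.
\end{equation}

Let $Z\sim\mathcal N(0,1)$ be independent of $V$. The threshold of \cite{CS20} is
\[
\delta_c=\min_{t\in\R}\E(tV+Z)_-^2 .
\]
This objective is coercive and has positive second derivative. Let $t^\star$ be its minimizer, and set $W=t^\star V+Z$, which has a smooth, positive, bounded density. First-order optimality and Stein's lemma give
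\begin{equation}\label{eq:foc}
\E[VW_-]=0,\qquad \delta_c=\E W_-^2=-\E[ZW_-]=\Pr[W<0].
\end{equation}
Moreover, whenever $a^2+r^2=1$ and $r\ge0$,
\begin{equation}\label{eq:growth}
\E(aV+rZ)_-^2-\delta_cr^2\ge c(a-t^\star r)^2 .
\end{equation}
Near $a=t^\star r$ this follows from the second derivative. Elsewhere it follows from compactness, since the left side is positive. We also use that $\|S\|\le C$ a.a.s.\ when $\delta\ge\delta_c$.

\subsection{Gordon's Inequality and Message Passing}

\begin{theorem}[\cite{Gor85,TOH15}]\label{thm:gordon}
Let $x,y$ range over compact sets, and let $u=u(x)$, $b=b(y)$, and $\psi=\psi(x,y)$ be continuous. Let $G'$ have i.i.d.\ $\mathcal N(0,1/d)$ entries, and let $e,e'$ be independent standard Gaussian vectors. For every $\tau$,
\[
\Pr\Big[\min_x\max_y\ \ip{b}{G'u}_d+\psi<\tau\Big]\le
2\Pr\Big[\min_x\max_y\ |u|\ip{b}{e}_d+|b|\ip{u}{e'}_d+\psi\le\tau\Big].
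\]
\end{theorem}

Let $f:\R\to\R$ be Lipschitz and piecewise linear, and let $u^0$ be a standard Gaussian vector independent of $S$. The AMP iterates are $z^0=Gu^0$ and
\begin{equation}\label{eq:amp}
\begin{aligned}
w^k&=t^\star v+z^k, & u^{k+1}&=G^\top f^k-\Big(\tfrac1d\textstyle\sum_if'(w^k_i)\Big)u^k,\\
f^k&=f(w^k), & z^{k+1}&=Gu^{k+1}-f^k.
\end{aligned}
\end{equation}

\begin{theorem}[\cite{BM11}]\label{thm:amp}
Fix $K$. Let $(Z_0,\dots,Z_K)$ be centered, jointly Gaussian, and independent of $V$, with $\E Z_0^2=1$, $\E Z_0Z_{k+1}=0$, and $\E Z_{k+1}Z_{l+1}=\E[f(t^\star V+Z_k)f(t^\star V+Z_l)]/\delta$.
\begin{enumerate}[(a)]
\item In probability, $\ip{u^k}{u^l}_d\to\E Z_kZ_l$, and the empirical distribution of the rows of $(v,z^0,\dots,z^K)$ converges to that of $(V,Z_0,\dots,Z_K)$ in Wasserstein-$2$ distance.
\item Let $\cU=\mathrm{span}(u^0,\dots,u^K)$ and $\cV=\mathrm{span}(f^0,\dots,f^{K-1})$. Given $v$ and $(u^k,z^k)_{k\le K}$, the matrix $GP_{\cU}$ is determined, and $G$ is distributed as $GP_{\cU}+P_{\cV}^\perp G'P_{\cU}^\perp$ for an independent copy $G'$ of $G$.
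\end{enumerate}
\end{theorem}

The general conditioning formula has a third term $P_{\cV}GP_{\cU}^\perp$. It vanishes here because $G^\top\cV\subseteq\cU$.

\subsection{A Gaussian Estimate}

\begin{lemma}\label{lem:pair}
Let $W=t^\star V+Z$ and $W'=t^\star V+Z'$, where $Z,Z'$ are jointly standard Gaussian, independent of $V$, with correlation $1-x^2$ for some $x\in[0,\sqrt2]$. For all $y\ge0$,
\[
\E[W'_+W_-]\ge cx^3,\qquad \E[W_-^2\one_{W'>0}]\le Cx^3,\qquad \Pr[W\ge-y,\ W'\le y]\le C(x+y).
\]
\end{lemma}

\begin{proof}
The variables $M=(W+W')/2$ and $Y=(W'-W)/2\sim\mathcal N(0,x^2/2)$ are independent. We have $W'_+W_-=(Y^2-M^2)\one_{|M|<Y}$ and $W_-\one_{W'>0}\le2Y\one_{|M|<Y}$, and the third event implies $|M|\le y+|Y|$. If $x\le1$, the density of $M$ is at most $1$ everywhere and at least $c$ on $[-1,1]$, which gives all three bounds. If $x>1$, the upper bounds are trivial, and the lower bound follows from $\Pr[|M|\le1]\ge c$.
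\end{proof}

\section{Rigidity of Nearly Separating Hyperplanes}

This section does not involve privacy. Our lower bounds use only part (a) of the following theorem. The other parts describe the reference hyperplane used in the upper bound.

\begin{theorem}\label{thm:rigid}
Let $\delta=\delta_c+\eta$ with $0<\eta\le2\eta_0$, let $p,\tau\in(0,\eta]$, and let $\xi\sim\mathcal N(0,I_d)$ be independent of $S$. From $S$, $\xi$, and independent coins, one can construct $\beta^\circ$ with $|\beta^\circ|=1$ and a set $A\subseteq[n]$ such that the following hold a.a.s.
\begin{enumerate}[(a)]
\item For every $\beta$ with $|\beta|=1$, writing $R=(\eta+\err(\beta)\log(1/\eta))^{1/3}$,
\[
|\beta-\beta^\circ|\le CR,\qquad |\ip{\beta}{\xi}_d|\le CR^{3/2},\qquad
\#\{i\notin A:\ip{s_i}{\beta}\le\eta^{1/3}\}\le CRn .
\]
\item For a constant $c_0>0$, we have $2c_0\eta^{1/3}d\le d-\#A\le C\eta^{1/3}d$. The submatrix $S_A$ of rows in $A$ has least singular value at least $c\eta^{1/3}\sqrt p$.
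\item There is a vector $h^\circ\ge0$, vanishing on $A$, such that $|S\beta^\circ-h^\circ|\le\tau$ and $\#\{i\notin A:h_i^\circ\le x\}\le C(x+p)n$ for all $x\ge0$.
\end{enumerate}
\end{theorem}

\subsection{Step 1: The Reference Hyperplane}

For small $\Delta>0$, define
\[
f(w)=w_-+\tfrac12(\Delta-|w|)_+,\qquad H(w)=w+f(w)=\max\{0,\ (w+\Delta)/2,\ w\}.
\]
Since $\E f(W)^2=\delta_c+\Theta(\Delta^3)$ is continuous in $\Delta$, we can choose $\Delta=\Theta(\eta^{1/3})$ so that $\E f(W)^2=\delta$. By \eqref{eq:foc} and the smoothness of the density of $W$,
\begin{equation}\label{eq:moments}
\Pr[W<-\Delta]=\delta-\Theta(\Delta),\qquad \E[Vf(W)]=O(\Delta^2),\qquad \E[H(W)f(W)]=O(\Delta^3).
\end{equation}
Similarly, $\E f'(W)^2=\Pr[W<-\Delta]+\frac14\Pr[|W|<\Delta]=\delta_c-\Theta(\Delta)<\delta$.

Run \eqref{eq:amp} with this $f$, taking $u^0$ to be the last $d-1$ coordinates of $\xi$. Every $Z_k$ has variance $1$. The limiting Gram matrices of $(u^k)$ and $(f^k)$ are nonsingular by induction: if $(Z_0,\dots,Z_k)$ is nondegenerate, then the variables $f(t^\star V+Z_j)$, $j\le k$, are linearly independent, so $(Z_0,\dots,Z_{k+1})$ is nondegenerate. A Hermite expansion given $V$, with the inequality $1-q^j\le j(1-q)$, shows that
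\[
\E(Z_{k+2}-Z_{k+1})^2\le\frac{\E f'(W)^2}{\delta}\,\E(Z_{k+1}-Z_k)^2 .
\]
We can therefore fix $K$ so that $w=w^K$ satisfies $|f^{K-1}-f(w)|\le\tau/2$ a.a.s.

Let $\beta^\circ$ be the normalization of $(t^\star\sqrt d,u^K)$, and let $h^\circ=H(w)/\sqrt{1+(t^\star)^2}$. Mark each index independently with probability $p$, and let $A$ be the set of unmarked $i$ with $w_i<-\Delta$. Since $t^\star v+Gu^K=w+f^{K-1}$, part (c) follows from Theorem~\ref{thm:amp}(a). The bounds on $\#A$ follow from \eqref{eq:moments}.

For the singular value, the law of large numbers shows that the Gram matrix of $f^0,\dots,f^{K-1}$ on the marked indices converges to $p$ times the limit of the full Gram matrix. Thus every vector in $\cV$ has at least a $p/2$ fraction of its squared norm outside $A$. It follows that $|P_{\cV}^\perp b|\ge\sqrt{p/2}\,|b|$ for every $b$ supported on $A$. By Theorem~\ref{thm:amp}(b), a.a.s.\ all such $b$ satisfy
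\[
|S^\top b|\ge|P_{\cU}^\perp G'^\top P_{\cV}^\perp b|\ge c\eta^{1/3}|P_{\cV}^\perp b| .
\]
The last step is the standard bound on the least singular value of a Gaussian matrix with $d-K-2$ rows and at most $\#A$ columns. This proves part (b).

\subsection{Step 2: Conditional Gaussian Comparison}

Let $C_0$ be a constant with $\|S\|\le C_0$ a.a.s. For $h\in\R^n$, put $B=\{i:h_i<0\}$ and $R(h)=(\eta+\frac{\#B}{n}\log(1/\eta))^{1/3}$. Call a pair $(\beta,h)$ with $|\beta|=1$ and $|h|\le C_0$ \emph{bad} if one of
\begin{equation}\label{eq:three}
|\beta-\beta^\circ|,\qquad |\ip{\beta}{\xi}_d|^{2/3},\qquad \tfrac1n\#\{i\notin A:h_i\le\eta^{1/3}\}
\end{equation}
is at least $C_*R(h)$, where $C_*$ is a large constant. These quantities are upper semicontinuous and $R(h)$ is lower semicontinuous, so the bad pairs form a compact set. To prove part (a), it suffices to show that a.a.s.\ every bad pair has $|S\beta-h|\ge\tau$.

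Condition on $v$, $\xi$, the iterates, and the marks. This fixes the set of bad pairs. Write $\beta=(a\sqrt d,u)$ and $u=u_\parallel+u_\perp$, where $u_\parallel=\sum_k\theta_ku^k\in\cU$ and $u_\perp\perp\cU$. The coefficients $\theta_k$ stay bounded as $n\to\infty$, by nondegeneracy. For $b\in\R^n$, write $b_\perp=P_{\cV}^\perp b$. Then
\[
|S\beta-h|=\max_{|b|\le1}\ \ip{b}{av+Gu_\parallel-h}_d+\ip{b_\perp}{G'u_\perp}_d .
\]
By Theorem~\ref{thm:gordon} and Cauchy--Schwarz, it is enough to show that a.a.s.\ no bad pair satisfies
\begin{equation}\label{eq:aux}
\max_{|b|\le1}\ \ip{b}{av+Gu_\parallel+|u_\perp|e_\perp-h}_d-|e'|\,|u_\perp|\,|b_\perp|\le\tau .
\end{equation}
The left side is the distance from $av+Gu_\parallel+|u_\perp|e_\perp-h$ to the ball of radius $|e'||u_\perp|$ in $\cV^\perp$. Also, $|e'|\to1$ and $|e-e_\perp|\to0$.

Suppose that \eqref{eq:aux} holds, and define
\[
g=av+\sum_k\theta_kz^k+|u_\perp|e,\qquad \sigma=h-g .
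\]
By \eqref{eq:amp}, $\sigma$ is within $\tau+o(1)$ of $\sum_{k\ge1}\theta_kf^{k-1}+\sigma'$, for some $\sigma'\perp\cV$ with $|\sigma'|\le|u_\perp|$. The Gram matrices of $(f^{k-1})_{1\le k\le K}$ and $(u^k)_{1\le k\le K}$ have the same limit, and $u^0$ is asymptotically orthogonal to the latter vectors. Let $r=|u|$, let $q$ be the cosine of the angle between $u$ and $u^K$, and let $\E_n$ denote the average over $i\in[n]$. Since $\tau\le\eta$, we obtain
\begin{equation}\label{eq:shift}
\E_n\sigma^2\le\delta\big(r^2-\ip{\beta}{\xi}_d^2\big)+C\eta,\qquad \E_n[\sigma f(w)]=\delta rq+O(\eta).
\end{equation}

\subsection{Step 3: Scalar Analysis}

We show that \eqref{eq:shift} forces each quantity in \eqref{eq:three} to be $O(R)$, where $R=R(h)$. We may assume that $R$ is smaller than a suitable constant.

By Theorem~\ref{thm:amp}(a), the rows of $(v,w,g)$ are asymptotically distributed as $(V,W,aV+rZ')$, where $Z'$ has correlation $q$ with $Z$. The convergence is uniform in $\beta$, which enters only through the finitely many bounded parameters $a,\theta_k,|u_\perp|$. We absorb all $o(1)$ errors into $R^3\ge\eta$.

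\paragraph{The margins are close to a truncated Gaussian field.}
For any $M>0$, we have $g^2\one_B\le M\one_B+(g^2-M)_+$. Taking $M=C\log(1/\eta)$ and using \eqref{eq:tails}, and arguing likewise for $f(w)$, gives
\begin{equation}\label{eq:B}
\E_n[g^2\one_B]+\E_n[f(w)^2\one_B]\le CR^3 .
\end{equation}
Now write $\sigma=g_-+(h-g_+)$. Outside $B$ the two summands have nonnegative product, so $\sigma^2\ge g_-^2+(h-g_+)^2$. On $B$ we use $\sigma^2\ge\frac12(h-g_+)^2-g_-^2$. Hence
\[
\E_n\sigma^2\ge\E(aV+rZ')_-^2+\tfrac12\E_n(h-g_+)^2-CR^3 .
\]
Combining this with \eqref{eq:shift} and \eqref{eq:growth} yields
\begin{equation}\label{eq:first}
(a-t^\star r)^2+\ip{\beta}{\xi}_d^2+\E_n(h-g_+)^2\le CR^3 .
\end{equation}
This bounds the second quantity in \eqref{eq:three}, and it shows that $r\ge c$. Define $w'=t^\star v+(g-av)/r$ and $x=\sqrt{1-q}$. The rows of $(w,w')$ are asymptotically distributed as $(W,W')$ in Lemma~\ref{lem:pair}, and \eqref{eq:first} gives
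\begin{equation}\label{eq:close}
\E_n(h-rw'_+)^2\le CR^3 .
\end{equation}

\paragraph{The angle is small.}
We estimate $\E_n[hf(w)]$ in two ways. First, $h=\sigma+g$ and $\delta=\E f(W)^2$, so \eqref{eq:shift} gives
\begin{align*}
\E_n[hf(w)]&=\delta rq+a\,\E[Vf(W)]+rq\,\E[Zf(W)]+O(\eta)\\
&=rq\,\E[H(W)f(W)]+(a-t^\star rq)\,\E[Vf(W)]+O(\eta)\;\le\;C(R^3+R^2x^2).
\end{align*}
The last step uses \eqref{eq:moments} and $a-t^\star rq=O(R^{3/2}+x^2)$. Second, $f(w)\ge w_-$, and $h_-\le|h-rw'_+|$ vanishes outside $B$. By Cauchy--Schwarz, \eqref{eq:B}, \eqref{eq:close}, and Lemma~\ref{lem:pair},
\[
\E_n[hf(w)]\ge\E_n[h\,w_-\one_{w'>0}]-\E_n[h_-f(w)]\ge cx^3-CR^{3/2}x^{3/2}-CR^3 .
\]
The two estimates force $x\le CR$. Since $|u-ru^K|^2=2r^2x^2+o(1)$, the vector $\beta$ is within $CR$ of $r(t^\star\sqrt d,u^K)$. Normalizing gives $|\beta-\beta^\circ|\le CR$.

\paragraph{Few margins outside $A$ are small.}
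Suppose that $i\notin A$ and $h_i\le\eta^{1/3}$. Then $i$ is marked, or $|h_i-r(w'_i)_+|\ge R$, or both $w_i\ge-\Delta$ and $w'_i\le2R/r$. Each case covers at most $CRn$ indices, by $p\le\eta$, by \eqref{eq:close}, and by Lemma~\ref{lem:pair}, respectively.

For large $C_*$, no bad pair can therefore satisfy \eqref{eq:aux}. This completes the proof of Theorem~\ref{thm:rigid}. \qed

\section{Lower Bounds}

\subsection{All Private Algorithms}

\begin{theorem}\label{thm:lower}
Let $0<\eta\le\eta_0$ and $0<\delta\le\delta_c+\eta$. The output $\widehat\beta$ of any $\rho$-zCDP algorithm satisfies
\[
\liminf_{n\to\infty}\E\,\err(\widehat\beta)\ge c\min\Big\{\frac{\eta}{\log(1/\eta)},\ \exp(-C\rho\eta^{2/3})\Big\}.
\]
\end{theorem}

\begin{proof}
We may assume that $|\widehat\beta|=1$, and we may work along a subsequence on which $\E\,\err(\widehat\beta)\le\eta/(2\log(1/\eta))$. Apply Theorem~\ref{thm:rigid} to the first $n'=\lfloor d/(\delta_c+2\eta)\rfloor$ samples. The resulting $\beta^\circ$ is independent of the other $n-n'=\Omega(n)$ samples. By symmetry and Markov's inequality, with probability at least $1/2$ the error on the first $n'$ samples is at most $\eta/\log(1/\eta)$. Thus $\widehat\beta$ lies in
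\[
\mathcal C=\{\beta:|\beta-\beta^\circ|\le C\eta^{1/3}\}
\]
with probability at least $1/2-o(1)$.

Fix $t\ge1$, and let $\pi=ce^{-Ct^2}$ be the lower bound in \eqref{eq:tails}. Call an index $i>n'$ \emph{hard} if $\ip{s_i}{\beta^\circ}$ lies below its $\pi$-quantile given $\beta^\circ$. Hard indices have $\ip{s_i}{\beta^\circ}\le-t$, and their fraction converges to $\pi$ in probability. For a uniformly random $i>n'$, it follows that
\[
\Pr[i\text{ is hard and }\widehat\beta\in\mathcal C]\ge\pi/2-o(1).
\]

If this event holds and sample $i$ is classified correctly, then $\widehat\beta$ belongs to
\[
E_i=\{\beta\in\mathcal C:\ip{s_i}{\beta-\beta^\circ}\ge t\}.
\]
Let $Q_i$ be the output distribution when sample $i$ is removed. Since $s_i$ is independent of $(Q_i,\beta^\circ)$, \eqref{eq:tails} gives $\E\,Q_i(E_i)\le2\exp(-ct^2\eta^{-2/3})$. Whenever $Q_i(E_i)\le e^{-4\rho-4}$, \eqref{eq:kl} shows that $\widehat\beta\in E_i$ with conditional probability at most $1/4$. By Markov's inequality,
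\[
\Pr[i\text{ is hard and }\widehat\beta\in E_i]\le\pi/4+2\exp(4\rho+4-ct^2\eta^{-2/3}).
\]
Take $t^2=1+C'\rho\eta^{2/3}$ for a large constant $C'$. If $\eta_0$ is small, the last term is at most $\pi/8$. Sample $i$ is then misclassified with probability at least $\pi/8-o(1)$, and by symmetry this probability equals $\E\,\err(\widehat\beta)$.
\end{proof}

Privacy was used only to obtain the bound $1/4$.  The theorem therefore also holds for $(\rho,1/8)$-differential privacy.

\subsection{Objective Perturbation and Output Perturbation}

Let $\phi$ be a convex, nonincreasing, $1$-Lipschitz loss with Lipschitz derivative, such as the logistic loss. Fix $\lambda,\nu>0$, draw $\xi\sim\mathcal N(0,I_d)$, and set $\mathcal L(\beta)=\sum_i\phi(\ip{s_i}{\beta})+\frac\lambda2\|\beta\|^2$. Objective perturbation returns the minimizer of $\mathcal L(\beta)+\nu\ip{\xi}{\beta}$. Output perturbation returns the minimizer of $\mathcal L$ plus $\nu\xi$.

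Set $\rho=1/(2\nu^2)$ in the first case and $\rho=1/(2\lambda^2\nu^2)$ in the second. These values are no larger than the zCDP parameters in \cite{DTZ24} for features bounded by any radius greater than $1$. Clipping at such a radius a.a.s.\ leaves Gaussian features unchanged.

\begin{theorem}\label{thm:perturb}
For $0<\eta\le\eta_0$ and $0<\delta\le\delta_c+\eta$, both algorithms satisfy
\[
\liminf_{n\to\infty}\E\,\err(\widehat\beta)\ge c\min\Big\{\frac{\eta}{\log(1/\eta)},\ \exp(-C\rho\eta)\Big\}.
\]
\end{theorem}

\begin{proof}
Argue as in the first paragraph of the preceding proof, using the algorithm's noise as the vector $\xi$ in Theorem~\ref{thm:rigid}(a). We may then assume that, with probability at least $1/2-o(1)$,
\begin{equation}\label{eq:noise}
|\ip{\widehat\beta}{\xi}_d|\le C\sqrt\eta\,|\widehat\beta| .
\end{equation}

For output perturbation, $\ip{\widehat\beta}{\xi}_d\to\nu$, so \eqref{eq:noise} gives $|\widehat\beta|\ge c\nu/\sqrt\eta$. Let $\beta'$ be the output with the same noise and without sample $1$. It is independent of $s_1$, and $\|\widehat\beta-\beta'\|\le\|s_1\|/\lambda$ by strong convexity. Sample $1$ is misclassified if $\|s_1\|^2\le2$ and $\ip{s_1}{\beta'}\le-2/\lambda$. By \eqref{eq:tails}, this has probability at least $ce^{-C\eta/(\lambda\nu)^2}-o(1)$.

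For objective perturbation, let $\beta(\zeta)$ be the output without sample $1$ and with noise vector $\zeta$. The optimality condition gives $\widehat\beta=\beta(\xi-\omega s_1/\nu)$ for some $\omega\in[0,1]$. Put $\xi'=\xi-s_1/\nu$ and $\beta'=\beta(\xi')$. Strong convexity implies
\[
\ip{s_1}{\widehat\beta}\le\ip{s_1}{\beta'},\qquad \|\widehat\beta-\beta'\|\le\|s_1\|/\lambda .
\]
The perturbed objective a.a.s.\ has an $O(1)$-Lipschitz gradient, whose norm at the origin is at least $\nu\sqrt d/2$. Hence $|\widehat\beta|$ stays bounded away from zero, and \eqref{eq:noise} transfers to $(\beta',\xi')$.

Condition on $\xi'$ and the other samples, which fixes $\beta'$. The last $d-1$ coordinates of $s_1$ are then independent Gaussians with means $-\nu\xi'_j/(\nu^2d+1)$ and variance $\nu^2/(\nu^2d+1)$. The law of the first coordinate changes by $o(1)$ in total variation. Up to $o(1)$, the variable $\ip{s_1}{\beta'}/|\beta'|$ is therefore a fresh margin shifted by at most $C\sqrt\eta/\nu$. By \eqref{eq:tails}, it is negative with probability at least $ce^{-C\eta/\nu^2}-o(1)$.
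\end{proof}

\section{Privacy and Utility of the Face Mechanism}

Set $\ell=\log\rho$, $L=C_1\ell$, and $\gamma=\eta^{1/3}/C_1$, where the constant $C_1\ge4$ is chosen below. Let $\chi(x)$ equal $0$ for $x\le0$, $x(2-x)$ on $[0,1]$, and $1$ for $x\ge1$. The mechanism labels each sample as \emph{tight}, \emph{near}, \emph{free}, or \emph{ignored}. A sample with margin $h$ receives the corresponding weight
\begin{align*}
\psi_T(h)&=\rho^{10}\,\one_{0<h\le\rho^{-5}}, & \psi_N(h)&=e^{-L}\,\one_{h>0},\\
\psi_F(h)&=\chi(h/\gamma)^L, & \psi_I(h)&=e^{-\rho/2}.
\end{align*}

\begin{definition}[Face Mechanism]
A \emph{configuration} consists of a vector $\beta$ with $1/2\le|\beta|\le2$ and a partition $(T,N,F,I)$ of the samples with $\#T\le(1-c_0\eta^{1/3})d$. Its weight is
\[
\exp\big(-L\,\big|\|\beta\|^2-d\big|\big)\prod_{J\in\{T,N,F,I\}}\ \prod_{i\in J}\psi_J(\ip{s_i}{\beta}).
\]
The mechanism samples a configuration with density proportional to its weight, using Lebesgue measure in $\beta$, and releases only $\beta$. We denote the total weight by $\cZ$.
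\end{definition}

\begin{theorem}\label{thm:upper}
Let $0<\eta\le\eta_0$ and $\rho\ge2$ satisfy $\rho\eta^{2/3}\ge C\log^2\rho$.
\begin{enumerate}[(a)]
\item \textbf{\emph{(Privacy)}} The face mechanism is $(\rho,0)$-differentially private on all inputs.
\item \textbf{\emph{(Utility)}} If $\delta=\delta_c+\eta$, then its output satisfies
\[
\limsup_{n\to\infty}\E\,\err(\widehat\beta)\le\exp\big(-c\rho\eta^{2/3}/\log\rho\big).
\]
\end{enumerate}
\end{theorem}

The constant in the hypothesis is chosen after $C_1$. In particular, $\rho$ is large and $\eta\ge\rho^{-3/2}$.

For part (a), fix $\beta$ and sum the weight over partitions. Adding a sample multiplies this sum by at least $e^{-\rho/2}$, because the new sample can be ignored. It multiplies the sum by at most $\rho^{10}+3\le e^{\rho/2}$, because every valid partition restricts to a valid partition of the old samples. The same bounds hold for $\cZ$, so the output density changes by a factor in $[e^{-\rho},e^\rho]$.

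For part (b), note that every misclassified sample is ignored. We bound the probability of being ignored in three steps. Throughout, $h=S\beta$.

\subsection{Step 1: Volume Comparison}

Apply Theorem~\ref{thm:rigid} with $p=\rho^{-2}$ and $\tau=\rho^{-5}$. For a configuration, define
\[
Y=\ell\,\#(A\setminus T)+\tfrac L2\,\#N+\tfrac\rho8\,\#I+L\,\big|\|\beta\|^2-d\big| .
\]

\begin{lemma}\label{lem:volume}
There is a constant $C_2$, independent of $C_1$, such that the sampled configuration a.a.s.\ satisfies $Y\le C_2\ell\eta^{1/3}n$.
\end{lemma}

\begin{proof}
Work on the event of Theorem~\ref{thm:rigid}. Parametrize $\beta$ by its margins $h_A=S_A\beta$ and its projection onto $\ker S_A$. The volume element acquires the factor $D=\det(S_AS_A^\top)^{-1/2}$. Let $\mathrm{vol}(r)$ be the volume of $\{u\in\ker S_A:|u|\le r\}$.

\emph{Lower bound on $\cZ$.} Consider the vectors
\[
\beta=\beta^\circ+S_A^+(h_A-S_A\beta^\circ)+u,\qquad h_A\in(0,\rho^{-5}]^A,\quad u\in\ker S_A,\quad |u|\le\rho^{-3},
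\]
where $S_A^+$ is the pseudoinverse. By parts (b) and (c) of Theorem~\ref{thm:rigid}, $\|S_A^+\|\le C\rho^{3/2}$ and $|S_A\beta^\circ|\le\rho^{-5}$. Hence $|\beta-\beta^\circ|\le2\rho^{-3}$ and $|h-h^\circ|\le C\rho^{-3}$. All but $C\rho^{-2}n$ indices therefore satisfy $|h_i-h^\circ_i|\le\rho^{-2}$. By part (c), at most $C\rho^{-2}n$ indices outside $A$ have $h_i\le0$, and at most $C\gamma n$ have $0<h_i<\gamma$.

Label $A$ tight, label these two groups ignored and near, and label the rest free. Since $L\gamma=\ell\eta^{1/3}$ and $L\rho^{-3}+\rho^{-1}\le\eta^{1/3}$, integrating gives
\[
\cZ\ge e^{-C\ell\eta^{1/3}n}\,\rho^{5\#A}\,D\,\mathrm{vol}(\rho^{-3}).
\]

\emph{Upper bound on $\cZ\cdot\E[e^Y]$.} Here the expectation is over the configuration. Drop the constraint on $\#T$, so that the sum over partitions factors. Since misclassified samples are ignored, we can extract a factor $\exp(-\rho n\,\err(\beta)/8)$ and replace the tilted weight $e^{-3\rho/8}$ of the ignored label by $e^{-\rho/4}$.

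Each $i\notin A$ then contributes at most $1+1/\rho$, or at most $2\rho^{10}$ if $0<h_i\le\rho^{-5}$. By concavity of the cube root, the radius in Theorem~\ref{thm:rigid}(a) satisfies
\begin{equation}\label{eq:linear}
R\le\eta^{1/3}+\ell\eta^{-2/3}\,\err(\beta).
\end{equation}
Applying that theorem to $\beta/|\beta|$, the product over $i\notin A$ is at most
\[
\exp\big(C\ell\eta^{1/3}n+C\ell^2\eta^{-2/3}n\,\err(\beta)\big).
\]
The extracted factor cancels the second term, by our hypothesis on $\rho$.

Each $i\in A$ contributes at most $\psi_T(h_i)+3\rho$. Since $\|h\|^2\le Cn$, we may insert factors $e^{-h_i^2/\rho}$ at a total cost of $e^{Cn/\rho}$. Also,
\[
\int(\psi_T(x)+3\rho)\,e^{-x^2/\rho}\,dx\le\rho^5(1+1/\rho).
\]
Therefore $\cZ\cdot\E[e^Y]\le e^{C\ell\eta^{1/3}n}\rho^{5\#A}D\,\mathrm{vol}(2)$.

Finally, $\mathrm{vol}(2)/\mathrm{vol}(\rho^{-3})=(2\rho^3)^{d-\#A}\le e^{C\ell\eta^{1/3}n}$. Dividing the two bounds gives $\E[e^Y]\le e^{C\ell\eta^{1/3}n}$, and Markov's inequality completes the proof.
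\end{proof}

\subsection{Step 2: The Output Has Room to Move}

Given a configuration, let $P$ project onto the vectors orthogonal to the first axis and to every $s_j$ with $j\in T\cup N$. Let $k$ be its rank. For $j\in F$, put $a_j=h_j^{-2}\one_{h_j<2\gamma}$. Call the configuration \emph{good} if
\begin{enumerate}[(i)]
\item $\big|\|\beta\|^2-d\big|\le d/2$, $\ k\ge c_0\eta^{1/3}d/2$, and $\|S_F\|\le C$;
\item $h_j\ge n^{-1/4}$ for all $j\in F$, and $\sum_{j\in F}a_j\le C\eta^{-1/3}d$;
\item $\sum_{j\in F}a_j\|Ps_j\|^2\le C\eta^{-1/3}k$.
\end{enumerate}
This definition involves neither $A$ nor the ignored samples, which is essential in Step 3.

\begin{lemma}\label{lem:good}
For a sufficiently large constant $C_1$, the sampled configuration is good a.a.s.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:volume} bounds both $\#N$ and $|\|\beta\|^2-d|$ by $2C_2\eta^{1/3}n/C_1$. Since $k\ge d-1-\#T-\#N$, property (i) holds for large $C_1$. We now fix $C_1$.

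The same lemma gives $\#(A\setminus T)\le C\eta^{1/3}n$ and $\err(\beta)\le C\ell\eta^{1/3}/\rho$. Thus $R\le C\eta^{1/3}$ by \eqref{eq:linear}. Since $2\gamma/|\beta|\le\eta^{1/3}$, Theorem~\ref{thm:rigid}(a) yields
\begin{equation}\label{eq:few}
\#\{j\notin T:0<h_j<2\gamma\}\le C\eta^{1/3}n .
\end{equation}
Given the data, $\beta$, and $T$, the other labels are independent. An index with $h_j>0$ is free with probability at most $\psi_F(h_j)/\psi_N(h_j)\le(6h_j/\gamma)^L$. As $L>4$, a union bound gives the first claim in (ii). Moreover, $h_j^{-2}\one_{j\in F}$ has conditional mean at most $(6/\gamma)^2$ and second moment at most $(6/\gamma)^4$. Chebyshev's inequality and \eqref{eq:few} give the second claim.

For (iii), fix disjoint sets $E,J\subseteq[n]$, and define $P$ and $k$ using $E$ in place of $T\cup N$. Given $S_E$, the variable $d\sum_{j\in J}\|Ps_j\|^2$ is chi-squared with $k\,\#J$ degrees of freedom. We use $\Pr[\chi^2_m>2m+6n]\le e^{-2n}$ and a union bound over the $3^n$ pairs. A.a.s., every pair satisfies
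\[
\sum_{j\in J}\|Ps_j\|^2\le2(k/d)\,\#J+C .
\]
Take $E=T\cup N$ and $J=\{j\in F:a_j>y\}$, and integrate over $0\le y\le\sqrt n$. This bounds the sum in (iii) by $2(k/d)\sum_ja_j+C\sqrt n$, as required.
\end{proof}

\subsection{Step 3: Correcting One Sample}

\begin{lemma}\label{lem:switch}
For every fixed $t\ge2$,
\[
\Pr[\,1\in I\text{ and the configuration is good}\,]\le\exp\big(-\rho/2+Ct^2\ell\eta^{-2/3}\big)+Ce^{-ct^2}+o(1).
\]
\end{lemma}

\begin{proof}
Write $s=s_1$ and $\Psi=\log\psi_F$. On $(0,\infty)$, the function $\Psi$ is continuously differentiable, and it vanishes on $[\gamma,\infty)$. On $(0,\gamma)$ it satisfies $|\Psi'(h)|\le L/h$ and $|\Psi''(h)|\le2L/h^2$.

Fix the other samples and a good configuration of them. Say that $s$ is \emph{regular} for this configuration if
\begin{gather*}
\ip{s}{\beta}\ge1-t,\qquad |\ip{\beta}{Ps}|\le t,\qquad \Big|\sum_{j\in F}\Psi'(h_j)\ip{s_j}{Ps}\Big|\le tL\eta^{-1/6},\\
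\|Ps\|^2\ge\frac{k}{2d},\qquad \max_{j\in F}|\ip{s_j}{Ps}|\le n^{-1/3},\qquad \sum_{j\in F}a_j\ip{s_j}{Ps}^2\le C\eta^{-1/3}\frac kd .
\end{gather*}
An independent sample $s$ is regular with probability at least $1-Ce^{-ct^2}-o(1)$, uniformly over good configurations. The first condition follows from \eqref{eq:tails}. Since $Ps\sim\mathcal N(0,P/d)$, the next two concern Gaussians of variance at most $C$ and $CL^2\eta^{-1/3}$, by (i) and (ii). The fourth and fifth follow from standard Gaussian concentration. The last concerns a Gaussian quadratic form with mean at most $C\eta^{-1/3}k/d$ by (iii), and with variance $o(1)$ because $a_j\le\sqrt n$.

Suppose that $s$ is regular, and replace $\beta$ by $\beta+b$, where
\[
b=t\,Ps/\|Ps\|^2 .
\]
The margin of $s$ becomes at least $1$, so $s$ can be labeled free with weight $1$. The weights of tight, near, and ignored samples do not change. Each free margin changes by $O(n^{-1/3})\le h_j/2$. By Taylor's theorem, the total log-weight of the free samples decreases by at most
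\[
\Big|\sum_{j\in F}\Psi'(h_j)\ip{s_j}{b}\Big|+4L\sum_{j\in F}a_j\ip{s_j}{b}^2\le CLt^2\big(\eta^{-1/2}+\eta^{-2/3}\big).
\]
Finally, $\|\beta\|^2$ changes by at most $Ct^2\eta^{-1/3}$, so $1/2\le|\beta+b|\le2$. The new configuration thus retains at least a fraction $e^{-\Gamma}$ of the old weight, where $\Gamma=Ct^2\ell\eta^{-2/3}$.

Let $\cZ_{-1}$ be the total weight for samples $2,\dots,n$. Split the weight of their good configurations as $\cZ_{\rm reg}+\cZ_{\rm irr}$, according to whether $s$ is regular. The vector $b$ depends on $s$ and the partition, but not on $\beta$. For each partition our map is therefore a translation, and it preserves volume. Consequently $\cZ\ge e^{-\Gamma}\cZ_{\rm reg}$. Ignoring sample $1$ also gives $\cZ\ge e^{-\rho/2}\cZ_{-1}$. Given the data, the probability in the lemma is
\[
\frac{e^{-\rho/2}(\cZ_{\rm reg}+\cZ_{\rm irr})}{\cZ}\le e^{-\rho/2+\Gamma}+\frac{\cZ_{\rm irr}}{\cZ_{-1}} .
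\]
By Fubini's theorem, the expectation of the last term over $s$ is at most $Ce^{-ct^2}+o(1)$.
\end{proof}

\subsection{Putting the Steps Together}

\begin{proof}[Proof of Theorem \ref{thm:upper}(b)]
Choose $t^2=c'\rho\eta^{2/3}/\ell$, with $c'$ small enough that $\Gamma\le\rho/4$. The hypothesis on $\rho$ makes $t$ large. By symmetry and Lemmas \ref{lem:good} and \ref{lem:switch},
\[
\E\,\err(\widehat\beta)\le\Pr[1\in I]\le e^{-\rho/4}+Ce^{-ct^2}+o(1),
\]
which gives the claimed bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}, Corollary \ref{cor:critical}, and Theorem \ref{thm:informal}]
If $\alpha\le\eta^2$ and $\eta_0$ is small, then $\alpha<c\eta/\log(1/\eta)$. Theorem~\ref{thm:lower} therefore forces $\rho\ge cb$, and Theorem~\ref{thm:perturb} forces $\rho\ge c\eta^{-1}\log(1/\alpha)$ for the two perturbation algorithms. Conversely, take $\rho=C'b\log b$ for a large constant $C'$. Since $\log b\le2\log(1/\alpha)$, Theorem~\ref{thm:upper} applies and gives error at most $\alpha$.

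Now let $\delta=\delta_c$. For the lower bounds, take $\eta=c'(\ell/\rho)^{3/2}$ in Theorem~\ref{thm:lower} and $\eta=c'\ell/\rho$ in Theorem~\ref{thm:perturb}, with $c'$ small. The exponential terms are then at least $1/\rho$, and the resulting bounds are $c\rho^{-3/2}\sqrt\ell$ and $c/\rho$.

For the upper bound, take $\eta=C'\rho^{-3/2}\ell^3$. Keep each sample independently with probability $\delta_c/(\delta_c+\eta)$, which preserves privacy, and run the face mechanism. The discarded samples contribute error $O(\eta)$. For large $C'$, Theorem~\ref{thm:upper} bounds the error on the others by $\rho^{-2}$.
\end{proof}

\begin{thebibliography}{KMMST24}
\small
\bibitem[BLSM25]{BLSM25} S. Bombari, J. Luo, I. Seroussi, and M. Mondelli. High-dimensional private linear regression with optimal rates. arXiv:2505.16329.
\bibitem[BM11]{BM11} M. Bayati and A. Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. \emph{IEEE Trans. Inform. Theory}, 2011.
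\bibitem[BMNS19]{BMNS19} A. Beimel, S. Moran, K. Nissim, and U. Stemmer. Private center points and learning of halfspaces. \emph{COLT}, 2019.
\bibitem[Bol14]{Bol14} E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model. \emph{Comm. Math. Phys.}, 2014.
\bibitem[BS16]{BS16} M. Bun and T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. \emph{TCC}, 2016.
\bibitem[BUV14]{BUV14} M. Bun, J. Ullman, and S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. \emph{STOC}, 2014.
\bibitem[Cel24]{Cel24} M. Celentano. Sudakov--Fernique post-AMP, and a new proof of the local convexity of the TAP free energy. \emph{Ann. Probab.}, 2024.
\bibitem[CMS11]{CMS11} K. Chaudhuri, C. Monteleoni, and A. Sarwate. Differentially private empirical risk minimization. \emph{JMLR}, 2011.
\bibitem[Cov65]{Cov65} T. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. \emph{IEEE Trans. Electron. Comput.}, 1965.
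\bibitem[CS09]{CS09} Y. Cho and L. Saul. Kernel methods for deep learning. \emph{NeurIPS}, 2009.
\bibitem[CS20]{CS20} E. Cand\`es and P. Sur. The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression. \emph{Ann. Statist.}, 2020.
\bibitem[CWZ23]{CWZ23} T. T. Cai, Y. Wang, and L. Zhang. Score attack: A lower bound technique for optimal differentially private learning. arXiv:2303.07152.
\bibitem[DTZ24]{DTZ24} C. Dwork, P. Tankala, and L. Zhang. Differentially private learning beyond the classical dimensionality regime. arXiv:2411.13682.
\bibitem[Fel20]{Fel20} V. Feldman. Does learning require memorization? A short tale about a long tail. \emph{STOC}, 2020.
\bibitem[Gor85]{Gor85} Y. Gordon. Some inequalities for Gaussian processes and applications. \emph{Israel J. Math.}, 1985.
\bibitem[KMMST24]{KMMST24} H. Kaplan, Y. Mansour, S. Moran, U. Stemmer, and N. Tur. On differentially private linear algebra. arXiv:2411.03087.
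\bibitem[LM15]{LM15} S. Lovett and R. Meka. Constructive discrepancy minimization by walking on the edges. \emph{SIAM J. Comput.}, 2015.
\bibitem[MT07]{MT07} F. McSherry and K. Talwar. Mechanism design via differential privacy. \emph{FOCS}, 2007.
\bibitem[MZ22]{MZ22} A. Montanari and K. Zhou. Overparametrized linear dimensionality reductions: From projection pursuit to two-layer neural networks. arXiv:2206.06526.
\bibitem[NUZ20]{NUZ20} H. Nguyen, J. Ullman, and L. Zakynthinou. Efficient private algorithms for learning large-margin halfspaces. \emph{ALT}, 2020.
\bibitem[ST26]{ST26} A. Sakata and H. Tanzawa. Privacy-accuracy trade-offs in high-dimensional LASSO under perturbation mechanisms. arXiv:2603.26227.
\bibitem[TOH15]{TOH15} C. Thrampoulidis, S. Oymak, and B. Hassibi. Regularized linear regression: A precise analysis of the estimation error. \emph{COLT}, 2015.
\end{thebibliography}

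\end{document}
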